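# A Short Proof of the Boundary-Sensitive Tradeoff for Approximate Nearest-Neighbor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate nearest-neighbor classification, a set $P$ of $n$ labeled points in $\mathbb{R}^d$ is preprocessed so that any query can be given the class of one of its $\varepsilon$-approximate nearest neighbors. For fixed $d$, Flores-Velazco and Mount (ESA 2021) gave a space-time tradeoff for this problem in terms of the number of $\varepsilon$-border points of $P$.

This paper gives a short proof of their theorem, with the same query, space and construction bounds. One counting lemma, about the insertion radii of a greedy ordering, replaces the well-separated pair decompositions and the case analysis of the original. The proof allows any number of classes. If queries are confined to an axis-parallel cube containing $P$, it counts only the border points that arise from queries in that cube.

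**2012 ACM Subject Classification** Theory of computation → Computational geometry

**Keywords and phrases** nearest-neighbor classification, approximate Voronoi diagrams, greedy permutations, space-time tradeoffs

## 1 Introduction

The nearest-neighbor rule predicts the class of a query from a *training set* $P$ of $n$ distinct labeled points. We work in $\mathbb{R}^d$ for constant $d$, and assume that at least two classes occur. Write $\delta(x)$ for the Euclidean distance from $x$ to $P$. For $0<\varepsilon\le\frac12$, the $\varepsilon$-approximate nearest neighbors of $x$ form the set

$$N(x)=\{p\in P : |x-p|\le(1+\varepsilon)\,\delta(x)\}.$$

A class is *valid* at $x$ if it occurs in $N(x)$. An *$\varepsilon$-classification* query asks for a valid class.

One expects the cost of this task to be governed by the points near the boundaries between classes. For a query domain $Q$, let $K_\varepsilon(Q)$ be the union of those sets $N(x)$, $x\in Q$, that contain more than one class. Its elements are the *$\varepsilon$-border points* for $Q$.

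### 1.1 Related Work

An *approximate Voronoi diagram* (AVD) [9] divides space into cells, each with a short list of representatives. Arya, Malamatos and Mount [1] used AVDs to obtain space-time tradeoffs in terms of $n$. Two later lines of work are relevant here.

**Boundary-sensitive methods:** Flores-Velazco and Mount [8] introduced the *Chromatic AVD*, with bounds in terms of $k_\varepsilon=|K_\varepsilon(\mathbb{R}^d)|$. They generate cells from a bichromatic well-separated pair decomposition (WSPD) and prove a separation lemma by cases. They then mark the cells using a search tree and nets for each class, and amortize the storage over a second WSPD. For exact classification, Eppstein [7] finds the border points by locating some pieces of the boundary and growing them.

**Net-based methods:** Arya, Mount, Vigneron and Xia [3] use a net-tree to obtain separated candidates for each cell of an AVD, and charge these candidates to WSPD pairs. Har-Peled, Raichel and Robson [12] use a greedy ordering as an alternative to the WSPD when building search graphs.

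### 1.2 Contributions

We give a new proof of the following result. The case $Q=\mathbb{R}^d$ is Theorem 1 of [8]. Throughout, $\widetilde O$ hides factors polylogarithmic in $n/\varepsilon$.

▶ **Theorem 1.** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, for fixed $d$, labeled with two or more classes. Let $0<\varepsilon\le\frac12$ and $2\le\gamma\le\frac1\varepsilon$. Let $Q$ be either $\mathbb{R}^d$ or an axis-parallel cube containing $P$, and put $k=|K_\varepsilon(Q)|$. Then $\varepsilon$-classification queries in $Q$ can be answered with*

$$\text{query time } O\!\left(\log(k\gamma)+\frac{1}{(\varepsilon\gamma)^{\frac{d-1}{2}}}\right)\qquad\text{and space } O\!\left(k\gamma^d\log\frac1\varepsilon\right),$$

*by a structure built in time $\widetilde O\big(\big(n+k/(\varepsilon\gamma)^{\frac32(d-1)}\big)\gamma^d\log\frac1\varepsilon\big)$. The hidden constants depend only on $d$.*

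▶ **Corollary 2.** *Under the same assumptions, $\gamma=2$ gives query time $O(\log k+\varepsilon^{-(d-1)/2})$ and space $O(k\log\frac1\varepsilon)$. Taking $\gamma=\frac1\varepsilon$ gives query time $O(\log\frac k\varepsilon)$ and space $O(k\varepsilon^{-d}\log\frac1\varepsilon)$.*

The corollary in [8] omits the last logarithm. That sharper bound does not follow from the theorem by substitution, and we do not claim it.

The case of a cube deserves an explanation. If $D\ge\operatorname{diam}P$, the triangle inequality gives

$$N(x)=P\quad\text{whenever}\quad\delta(x)\ge D/\varepsilon. \tag{1}$$

Thus, when arbitrarily distant queries count, $k_\varepsilon=n$, and the space and query bounds already follow from [1]. For a cube there is no such shortcut. For example, if $P$ is a fine grid filling $Q$ and all points but one share a class, then $k=O(1)$. We prove all three bounds for a cube, and deduce the case of $\mathbb{R}^d$ from it. No lemma of [1] or [8] is assumed.

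## 2 Preliminaries and Intuition

**Preliminaries.** It suffices to treat a cube. If $Q=\mathbb{R}^d$, let $D$ be the diameter of the bounding box of $P$, and take the cube of side $4D/\varepsilon$ centered at a point of $P$. By (1), every class is valid outside this cube, and restricting to it does not increase $k$.

We may also assume $d\ge2$. On the line, it is enough to search the at most $k$ midpoints between consecutive points of different classes. From now on $Q$ is a closed cube, and

$$K=K_\varepsilon(Q),\qquad \theta=\varepsilon\gamma/4\le\tfrac14,\qquad t=\theta^{-(d-1)/2}.$$

We use the real RAM with the floor, logarithm and bit operations customary for quadtrees, and the following standard tools.

**Greedy orderings:** There is a constant $\beta\ge1$ such that, in $O(n\log n)$ time, one can order $P$ as $p_1,\dots,p_n$ and compute *radii* $\rho(p_i)$ with the following property. The first radius is $\infty$. For $i\ge2$, the set $\{p_1,\dots,p_{i-1}\}$ is at distance at least $\rho(p_i)$ from $p_i$, and at most $\beta\rho(p_i)$ from each point of $P$. See [11] for a randomized algorithm and [5] for a deterministic one. Two facts follow.

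- *Packing.* Distinct $p,p'\in P$ satisfy $\min(\rho(p),\rho(p'))\le|p-p'|$. (Consider the later point.)
- *Covering.* For $r>0$, every $p\in P$ is within $\beta r$ of a point of radius at least $r$. (Consider the first $i$ with $\rho(p_i)<r$. If there is none, use $p$.)

**Quadtrees:** A *box* is a closed cube obtained from $Q$ by repeated subdivision into $2^d$ equal cubes. Given $j$ boxes with disjoint interiors, a compressed quadtree subdivides $Q$ into these boxes and $O(j)$ *gaps*. Each gap is a box, or a box minus a smaller box. The tree takes $O(j)$ space and $O(j\log j)$ time to build, and locates a point in $O(\log j)$ time [10, Chapter 2].

**Searching and linear programming:** In fixed dimension, after $\widetilde O(n)$ preprocessing, an orthogonal range can be tested for emptiness in $\widetilde O(1)$ time, and its $j$ points reported in $\widetilde O(1+j)$ time [4, Chapter 5]. With the same preprocessing time, $\delta(x)$ can be estimated within a factor of 2 in $O(\log n)$ time [2]. Feasibility of $j$ linear constraints can be decided in $O(j)$ time [13].

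**The main idea.** We cover $Q\setminus P$ by infinitely many boxes, where a box of diameter $s$ lies at distance about $\gamma s$ from $P$. Such a box tolerates an error of $\varepsilon\gamma s$, so it can ignore points whose radius is much smaller than that. By packing, at most one nearby point has radius much larger than $\gamma s$. Every other point that the box uses therefore has radius roughly between $\varepsilon\gamma s$ and $\gamma s$. A given point can play this role for only $O(\log\frac1\varepsilon)$ box sizes, and for $O(\gamma^d)$ boxes of each size. This one count bounds the stored boxes, the stored points and the preprocessing work.

## 3 Construction of the Diagram

We keep the two-step plan of [8].

- *The Build step* defines the boxes and a small classifier for each.
- *The Reduce step* selects finitely many boxes to store, and labels the gaps between them.

Reducing representatives to local border points by linear programming, and discarding cells away from the boundaries, are both ideas of [8].

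### 3.1 The Build Step

Let $c_w$ and $s_w$ be the center and diameter of a box $w$. Call $w$ *clear* if $\|p-c_w\|_\infty>2\gamma s_w$ for all $p\in P$. The children of a clear box are clear, and $Q$ is not clear. A *tile* is a maximal clear box. The tiles have disjoint interiors and their union is $Q\setminus P$; this is a Whitney decomposition [14]. Two tiles are *neighbors* if they intersect. In particular, each tile is its own neighbor.

▶ **Lemma 3** (Tiles).

1. *Every point $x$ of a tile $w$ satisfies $\gamma s_w\le\delta(x)\le5d\gamma s_w$.*
2. *The diameters of neighbors differ by a factor of at most $5d$. Hence each tile has $O(1)$ neighbors.*
3. *Any two tiles meeting a path in $Q\setminus P$ are joined by a finite chain of neighboring tiles, all meeting the path.*

**Proof.** Since $w$ is clear, $\delta(x)\ge2\gamma s_w-s_w/2$. Since its parent is not, $\delta(x)\le4\sqrt d\,\gamma s_w+s_w$. This proves part 1. Applying it at a common point gives part 2. On a path in $Q\setminus P$, the function $\delta$ has a positive minimum, so only finitely many tiles meet the path. They are closed and cover a connected set, which gives part 3. ◀

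The *candidates* of a tile $w$ are the points of

$$L_w=\{p\in P:\ \|p-c_w\|_\infty\le6d\gamma s_w\ \text{ and }\ \rho(p)\ge\theta s_w/\beta\}.$$

Let $x\in w$. By covering, some point of radius at least $\theta s_w/\beta$ is within $\theta s_w$ of a nearest neighbor of $x$. Its distance from $c_w$ is at most $5d\gamma s_w+\theta s_w+s_w/2\le6d\gamma s_w$, so it is a candidate. Therefore

$$\operatorname{dist}(x,L_w)\le\delta(x)+\theta s_w. \tag{2}$$

Fix a candidate $p_w$ nearest to $c_w$, and call its class $\ell_w$ the *default class* of $w$.

We thin the candidates using cones, as in Yao [15], and then using samples on a sphere, as in Dudley [6] and the concentric ball lemma of [1]. The cones serve only to save time.

▶ **Lemma 4** (Representatives). *Given $L_w$, one can compute in $\widetilde O(|L_w|+t^3)$ time a set $R_w\subseteq L_w$ of size $O(t)$ containing $p_w$, such that for every $x\in w$, all points of $R_w$ nearest to $x$ lie in $N(x)$.*

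**Proof.** Put the origin at $c_w$ and write $s=s_w$. Then $|x|\le s/2$ for $x\in w$, and $|p|\ge4s$ for $p\in P$.

Take a grid with cells of diameter $\theta$, and group the candidates $p$ by the cell containing $p/|p|$. The unit sphere meets $O(t^2)$ cells. Let $M$ consist of one point of least norm from each group. Suppose that $p'$ is kept from the group of $p$, and let $v=|p'|\,p/|p|$. For $x\in w$ we have $|x-v|\le|x-p|$, because $v$ and $p$ lie on one ray and $|x|\le|v|\le|p|$. Moreover,

$$|x-p'|-|x-v|=\frac{2\,x\cdot(v-p')}{|x-p'|+|x-v|}\le\frac{s\,\theta|p'|}{|p'|}=\theta s.$$

With (2), this gives $\operatorname{dist}(x,M)\le\delta(x)+2\theta s$.

Let $\Sigma$ be the sphere of radius $s$ about the origin. Choose $O(t)$ samples on $\Sigma$ so that every point of $\Sigma$ is within $\sqrt\theta\,s$ of one, for instance by projecting a grid from the faces of the circumscribed cube. Let $R_w$ consist of $p_w$ and a nearest point of $M$ to each sample. Brute force finds these in $O(t^3)$ time.

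Given $x\in w$, let $p$ be a nearest point of $M$. Let the segment $xp$ cross $\Sigma$ at $z$, and let $y=z+h$ be a sample with $|h|^2\le\theta s^2$. By concavity of the square root, every vector $u\ne0$ satisfies

$$|u+h|\le|u|+\frac{h\cdot u}{|u|}+\frac{|h|^2}{2|u|}.$$

Add these inequalities for $u=z-x$ and $u=z-p$. The two vectors point in opposite directions and have length at least $s/2$, so

$$|x-y|+|y-p|\le|x-p|+2\theta s.$$

The point chosen for $y$ is within $|y-p|$ of $y$. Hence $\operatorname{dist}(x,R_w)\le\delta(x)+4\theta s$, and $4\theta s=\varepsilon\gamma s\le\varepsilon\delta(x)$ by Lemma 3. ◀

Say that $p\in R_w$ *wins* at $x\in w$ if no point of $R_w$ is closer to $x$. Let $B_w$ be the set of points that, somewhere in $w$, win together with a point of another class. By Lemma 4,

$$B_w\subseteq K\cap L_w.$$

Whether two given points win together somewhere in $w$ is a linear feasibility problem with $O(t)$ constraints. Thus $B_w$ can be found in $O(t^3)$ time. Borrowing the terms of [8], call $w$ *resolved* if $B_w=\varnothing$, and *ambiguous* otherwise. An ambiguous tile has $|B_w|\ge2$.

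▶ **Lemma 5** (Local classification). *If $w$ is resolved, every winner in $w$ has class $\ell_w$, so $\ell_w$ is valid throughout $w$. If $w$ is ambiguous and $q\in w$, the class of any point of $B_w$ nearest to $q$ is valid at $q$.*

**Proof.** Each class wins on a closed subset of $w$. If $w$ is resolved, these subsets are disjoint, and so only one is nonempty. It belongs to $\ell_w$, because $p_w$ wins at $c_w$.

Otherwise, let $b$ be a point of $B_w$ nearest to $q$, and let $z\in w$ be a point where $b$ wins. Voronoi cells are convex, so $b$ is a nearest point of $B_w$ along the whole segment from $q$ to $z$. Let $x$ be the first point of this segment where the class of $b$ wins. If $x=q$, Lemma 4 finishes the proof.

If $x\ne q$, some point $r$ of another class wins at points $y$ preceding $x$ and arbitrarily close to it. Then $r$ also wins at $x$, so $r\in B_w$. But then $|y-b|\le|y-r|$, so $b$ wins at $y$. This contradicts the choice of $x$. ◀

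### 3.2 The Reduce Step

Computing $B_w$ is expensive, so we do it only along the class boundaries, in the spirit of [7]. A tile is a *seed* if some neighbor has a different default class. Let $\mathcal S$ be the smallest set of tiles that contains

- every seed, and
- every neighbor of an ambiguous tile of $\mathcal S$.

▶ **Lemma 6.** *If a tile $w$ is not in $\mathcal S$, then $\ell_w$ is valid throughout $w$.*

**Proof.** Suppose that $\ell_w$ is not valid at $q\in w$, and let $p$ be a nearest neighbor of $q$ in $P$. For $y$ on the segment $qp$ and $p'\in N(y)$,

$$|q-p'|\le|q-y|+(1+\varepsilon)|y-p|\le(1+\varepsilon)\,\delta(q).$$

Thus $N(y)\subseteq N(q)$, and $\ell_w$ is valid nowhere on the segment.

By Lemma 3, all candidates of a tile containing $y$ lie within $O(\delta(y))$ of $y$. Take $y\ne p$ so close to $p$ that $p$ is the only candidate. The default class of this tile then differs from $\ell_w$. Join $w$ to it by a chain of neighbors $w=w_0,w_1,\dots$, all meeting the segment $qy$. Let $w_j$ be the first whose default class is not $\ell_w$.

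Each of $w_0,\dots,w_{j-1}$ contains a point where its default class is not valid, so each is ambiguous by Lemma 5. Since $w_{j-1}$ is a seed, the tiles $w_{j-1},\dots,w_0$ belong to $\mathcal S$ in turn. Hence $w\in\mathcal S$. ◀

Lemma 9 below shows that $\mathcal S$ is finite. Build the compressed quadtree of $\mathcal S$.

▶ **Lemma 7.** *All tiles meeting the interior of a gap $G$ have the same default class, and this class is valid throughout $G$.*

**Proof.** None of these tiles is in $\mathcal S$, so none is a seed. Since $d\ge2$, the set $U=\operatorname{int}(G)\setminus P$ is path-connected. By Lemma 3, any two of the tiles are joined by a chain of such tiles, so their default classes agree. By Lemma 6, this class is valid on $U$. The set where a class is valid is closed, and $U$ is dense in $G$. ◀

The data structure consists of the quadtree and the following information.

- Each gap stores the class given by Lemma 7.
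- Each resolved tile $w\in\mathcal S$ stores $\ell_w$.
- Each ambiguous tile $w\in\mathcal S$ stores $B_w$.

A query locates its cell, and returns either the stored class or the class of a nearest stored point. By Lemmas 5 and 7, the answer is valid.

## 4 Size and Time Analysis

### 4.1 Charging to Radii

Call $p$ *active* in a tile $w$ if $p\in L_w$ and $\rho(p)\le C\gamma s_w$, where $C=42d^3$.

▶ **Lemma 8** (Charging).

1. *Each point of $P$ is active in $O(\gamma^d\log\frac1\varepsilon)$ tiles.*
2. *If $w,w'$ are neighbors and $p\in L_w$, $p'\in L_{w'}$ are distinct, then $p$ is active in $w$ or $p'$ is active in $w'$. In particular, at most one candidate of a tile is not active in it.*

**Proof.** If $p$ is active in $w$, then

$$\frac{\rho(p)}{C\gamma}\le s_w\le\frac{4\beta\rho(p)}{\varepsilon\gamma}\qquad\text{and}\qquad\|p-c_w\|_\infty\le6d\gamma s_w. \tag{3}$$

This allows $O(\log\frac1\varepsilon)$ box sizes, and $O(\gamma^d)$ boxes of each size.

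For part 2, a common point of $w$ and $w'$ is within $7d^2\gamma s_w$ of $p$ and within $7d^2\gamma s_{w'}$ of $p'$. By packing and Lemma 3,

$$\min(\rho(p),\rho(p'))\le|p-p'|\le7d^2\gamma(s_w+s_{w'})\le C\gamma\min(s_w,s_{w'}).$$

So the point of smaller radius is active in its tile. ◀

### 4.2 Space and Query Time

Let $m=k\gamma^d\log\frac1\varepsilon$. By Lemma 8, there are $O(m)$ pairs $(p,w)$ with $p\in K$ active in $w$. Call a tile *charged* if it occurs in such a pair.

▶ **Lemma 9.** *Both $|\mathcal S|$ and $\sum_{w\in\mathcal S}|B_w|$ are $O(m)$.*

**Proof.** If $w$ is ambiguous, then $B_w\subseteq K\cap L_w$ has at least two points, and at most one of them is not active in $w$. So $w$ is charged, and it occurs in at least $|B_w|/2$ pairs. This bounds the sum.

Each tile has $O(1)$ neighbors, so it remains to show that every tile of $\mathcal S$ has a charged neighbor. This is clear for a neighbor of an ambiguous tile. Any other $w\in\mathcal S$ is a resolved seed, with a resolved neighbor $w'$ such that $\ell_w\ne\ell_{w'}$. At a point $x\in w\cap w'$, take winners $p\in R_w$ and $p'\in R_{w'}$. They have different classes by Lemma 5, and lie in $N(x)$ by Lemma 4. Hence both belong to $K$. By Lemma 8, $w$ or $w'$ is charged. ◀

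The structure therefore takes $O(m)$ space, and a query takes $O(\log m+t)$ time. Since $d\ge2$, we have $\log\frac1\varepsilon=\log\gamma+\log\frac1{\varepsilon\gamma}=O(\log\gamma+t)$. The query time is thus $O(\log(k\gamma)+t)$, as required.

### 4.3 Construction Time

▶ **Lemma 10.** *The structure can be built in $\widetilde O(n\gamma^d\log\frac1\varepsilon+mt^3)$ time.*

**Proof.** Compute the radii and the search structures of Section 2. A box is a tile exactly when it is clear and its parent is not, which takes two range queries to test. By Lemma 3, $O(1)$ such tests find the neighbors of a tile. Together with an estimate of $\delta(x)$, they also find a tile containing a given $x\in Q\setminus P$.

The list $L_w$ is the answer to one range query on the points $(p,\rho(p))$ in dimension $d+1$. We compute it, along with $\ell_w$, the first time we meet $w$, and keep both in a dictionary. By Lemma 8, the lists of any $j$ tiles have total length $O(j+n\gamma^d\log\frac1\varepsilon)$. The construction has three steps.

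1. *Find the seeds.* If neighbors $w,w'$ have different default classes, then $p_w\ne p_{w'}$, so one of the two tiles has an active point. For each $p\in P$ of finite radius, list the tiles satisfying (3), and compare the default class of each with those of its neighbors. This meets $O(n\gamma^d\log\frac1\varepsilon)$ tiles.
2. *Grow $\mathcal S$.* Search from the seeds. Compute $R_w$ and $B_w$ for each tile reached, and continue to its neighbors if it is ambiguous. The search reaches exactly the $O(m)$ tiles of $\mathcal S$, at a cost of $\widetilde O(|L_w|+t^3)$ each.
3. *Label the gaps.* Build the quadtree, and pick an interior point $x$ of each of its $O(m)$ gaps. If $x\in P$, use its class, which is the only class valid there. Otherwise use the default class of a tile containing $x$.

Adding these costs gives the bound. The auxiliary structures and lists are then discarded. ◀

Since $t^3=O\big((\varepsilon\gamma)^{-\frac32(d-1)}\big)$, this is the construction time claimed, and Theorem 1 follows.
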